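# The worst-case number of vertices in the hemisphere method for Lipschitz optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The outer approximation algorithm of Yamada, Tanaka and Tanino lifts a Lipschitz optimization problem in $\mathbb R^n$ to a hemisphere of radius $r$ and searches the vertices of a polytope at each iteration. Suppose that the true Lipschitz constant is at most $1-\eta$ times the one used. For fixed $n\ge3$, small $\eta\ge0$ and $r$ exponentially large in $k$, we show that the worst-case number of vertices within $k$ iterations on a certain fixed simplex has exact order $k\min\{k,\log(1/\eta)\}^{\lceil n/2\rceil-1}$. The upper bound holds for every admissible $r$ and every feasible set given by affine constraints, with a constant depending on these constraints. Thus actual runs attain the order of McMullen's bound when $\eta=0$, while any fixed $\eta>0$ makes the growth linear on such sets.

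**Keywords:** Global Optimization, Lipschitz Optimization, Outer Approximation Method, Vertex Enumeration, Power Diagram.

## 1 Introduction

This paper is concerned with the size of the polytopes generated by algorithm OA of Yamada, Tanaka and Tanino (2008). That algorithm, which builds on Thach and Tuy (1987), minimizes a Lipschitz function over a compact convex set $D\subset\mathbb R^n$. It lifts $D$ to a hemisphere of radius $r$, encloses the remaining candidates in a polytope $P_k\subset\mathbb R^{n+1}$, and obtains the next trial point from a vertex of largest norm. Its authors proved convergence but did not estimate the vertex sets.

The theorem of McMullen (1970) allows $O(k^{\lceil n/2\rceil})$ vertices, and we know of no better earlier bound. The polytope encodes a power diagram of balls, and such diagrams can be this large when the balls are chosen freely (see Aurenhammer (1987)). In a run, however, the algorithm chooses the centers and the Lipschitz condition restricts the radii. The same issue arises for the related Piyavskii–Shubert method, whose running time Bachoc, Cesari and Gerchinovitz (2021) report as believed to grow like $k^{\Omega(n)}$. Their results, and those of Bouttier et al. (2020) and Zhao (2026), count function evaluations. Burton and Ozlen (2010) force many vertices in outer approximation for multiobjective linear programs, but there the large polytope is built into the input.

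Let the true Lipschitz constant be at most $1-\eta$ times the one supplied to algorithm OA. For affine constraints, we prove that $P_k$ has at most a constant times

$$k\,\min\{k,\log(2/\eta)\}^{\lceil n/2\rceil-1}\tag{1}$$

vertices, where the constant depends on the constraints. Our main result is a matching lower bound for each $n\ge3$ and all small $\eta\ge0$. It holds on one fixed simplex and for every deterministic tie-breaking rule, provided that $r\ge C^k$. It counts only vertices outside the sphere, so discarding the vertices that can never be selected does not help.

The upper bound combines three known ideas: separation of trial points, as in Bouttier et al. (2020); the packing argument for well-spaced points, as in Miller et al. (1995); and the counting argument of Seidel (1995). The lower bound ends with the cyclic polytopes of Gale (1963). Its new part is to make the algorithm itself place trial points on a moment curve.

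Section 2 recalls the problem and the algorithm. Section 3 proves the upper bound, and section 4 constructs the examples.

We write $V(P)$ for the vertex set of a polytope $P$, $B(x,\rho)$ for a closed Euclidean ball, and $\pi:\mathbb R^{n+1}\to\mathbb R^n$ for deletion of the last coordinate. The *power* of $x$ with respect to $B(\zeta,\rho)$ is $\|x-\zeta\|^2-\rho^2$. We put $\nu:=\lceil n/2\rceil$ and read a positive number divided by zero as $\infty$. The positive constants $c$ and $C$ may change from line to line.

## 2 A Lipschitz Optimization Problem and Algorithm OA

Consider

$$\text{(LOP)}\quad\text{minimize } f(x)\quad\text{subject to } x\in D:=\{x\in\mathbb R^n: g_i(x)\le0,\ i=1,\dots,m\}.$$

The $g_i$ are convex and continuously differentiable, $g:=\max_i g_i$ satisfies $g(0)<0$, and $D\subset B(0,r)$. The algorithm is given a Lipschitz constant $L$. After dividing $f$ by $L$, we may take $L=1$. We assume that $f$ is $(1-\eta)$-Lipschitz on $B(0,r)$, where $0\le\eta\le1$. With a tolerance $\tau\ge0$, the algorithm reads as follows.

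**Algorithm OA**

**Step 0.** Put $z^0:=(0,\dots,0,r)$, $x^0:=0$ and $k:=1$.

**Step 1.** Put $\alpha_k:=\min\{f(x^i):i<k,\ x^i\in D\}$ and $\rho_{ik}:=\max\{0,f(x^i)-\alpha_k\}$. Let $P_k$ consist of the points $u\in[-r,r]^n\times[0,r]$ satisfying

$$\langle z^i,u\rangle\le r^2-\rho_{ik}^2/2\qquad(i<k),\tag{2}$$

$$\langle t^i,\pi(u)-x^i\rangle+g(x^i)\le0\qquad(i<k,\ x^i\notin D),\tag{3}$$

where $t^i\in\partial g(x^i)$. Choose $v^k\in V(P_k)$ of largest norm.

**Step 2.** Stop if $\|v^k\|\le r+\tau$. Otherwise put $z^k:=rv^k/\|v^k\|$ and $x^k:=\pi(z^k)$, increase $k$ by one, and go to step 1.

We call (2) the *Lipschitz cuts* and (3) the *feasibility cuts*. Let $m_k$ be the number of distinct feasibility cuts of $P_k$. We take $t^i$ to be the gradient of a most violated constraint, so that $m_k\le m$ when the $g_i$ are affine. Ties are broken by any deterministic rule based on the data observed so far.

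Inequality (2) is equivalent to

$$\|u\|^2-r^2\le\|u-z^i\|^2-\rho_{ik}^2.\tag{4}$$

Hence $P_k$ contains the point of the hemisphere above each $x\in D$ with $f(x)\le\alpha_k$. The polytopes are nested, so the numbers $h_k:=(\|v^k\|^2-r^2)^{1/2}$ are well defined and nonincreasing. Finally, put

$$r_0:=\operatorname{dist}(0,\operatorname{bd}D),\qquad\kappa:=\max_{x\in D}\|x\|/r_0.$$

## 3 An Upper Bound

### 3.1 Separation of Trial Points

Old cuts move whenever $\alpha_k$ decreases. The first lemma limits this movement.

**Lemma 3.1** *We have $\alpha_k-\min(\mathrm{LOP})\le(1+\kappa)h_k$.*

*Proof.* Let $x^\circ$ be optimal. If $h_k\ge r_0$, then $\alpha_k\le f(0)\le f(x^\circ)+\kappa h_k$. Otherwise put $x:=(1-h_k/r_0)x^\circ$. Then $B(x,h_k)\subset D$ and $f(x)\le f(x^\circ)+\kappa h_k$. It suffices to show that $f(x)\ge\alpha_k-h_k$, and we may assume $f(x)\le\alpha_k$.

Let $u$ be the highest point of $P_k$ above $x$. Since the cut at $z^0$ implies $u_{n+1}\le r$, some Lipschitz cut $i$ is active at $u$. By (4), $\|x-x^i\|\le\rho_{ik}+h_k$. If $f(x^i)<\alpha_k$, then $\rho_{ik}=0$ and $x^i\in D$, contrary to the definition of $\alpha_k$. Hence $f(x^i)=\alpha_k+\rho_{ik}$, and so $f(x)\ge\alpha_k-h_k$. □

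Fix $k\ge2$ such that $P_k$ is generated, and put $R_i:=\rho_{ik}+h_{k-1}$ for $i<k$. Since the algorithm did not stop earlier, $R_i\ge h_{k-1}>\tau$.

**Lemma 3.2** *There is $C=C(n,\kappa)$ such that, for $i<j<k$,*

$$|R_i-R_j|\le(1-\eta)\|z^i-z^j\|,\qquad\max\{R_i,R_j\}\le C\|z^i-z^j\|.$$

*Proof.* The first inequality follows from the Lipschitz condition. Put $\theta:=r/\|v^j\|\in[(n+1)^{-1/2},1]$. Since $v^j\in P_j$ and $z^j=\theta v^j$,

$$\|z^i-z^j\|^2\ge2r^2(1-\theta)+\theta\rho_{ij}^2\ge\theta^2(h_j^2+\rho_{ij}^2).$$

Lemma 3.1 gives $R_i\le\rho_{ij}+(2+\kappa)h_j$. This bounds $R_i$, and the first inequality then bounds $R_j$. □

### 3.2 Counting Vertices

**Lemma 3.3** *Let a polytope $P\subset\mathbb R^d$ be given by finitely many inequalities. Let $F$ be the number of sets of $\lfloor d/2\rfloor$ inequalities that are active at a common point of $P$. Then $|V(P)|\le2F$.*

*Proof.* Increase the right-hand sides by small generic positive amounts. The resulting polytope $P'$ is simple and has a vertex near each vertex of $P$. By compactness, inequalities that are active together on $P'$ are also active together on $P$.

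Following Seidel (1995), orient the edges of $P'$ by a generic linear function. At each vertex, at least $\lceil d/2\rceil$ edges all go up or all go down. So the vertex is the bottom or the top of a face of dimension $\lceil d/2\rceil$. There are at most $F$ such faces. □

**Theorem 3.1** *There is $C=C(n,\kappa)$ such that every polytope $P_k$, $k\ge2$, generated by algorithm* OA *satisfies*

$$|V(P_k)|\le Ck\,(m_k+\Lambda)^{\nu-1},\qquad\Lambda:=\min\{k,\ \log(2/\eta),\ \log(2+r/\tau)\}.$$

*In particular, for affine constraints, $|V(P_k)|$ is at most $C(n,m,\kappa)$ times* (1).

*Proof.* By (4), a point of $P_k$ at which Lipschitz cut $i$ is active lies in $B(z^i,R_i)$. Fix $i$, and consider the Lipschitz cuts $j$ with $R_j\ge R_i$ that are active together with cut $i$. For these, $\|z^i-z^j\|\le R_i+R_j$. Lemma 3.2 gives $R_j-R_i\le(1-\eta)(R_i+R_j)$, so $R_j/R_i\le2/\eta$. Also $R_j/R_i\le1+2r/\tau$.

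The centers $z^j$ with $2^sR_i\le R_j<2^{s+1}R_i$ lie in $B(z^i,2^{s+2}R_i)$ and have mutual distances at least $2^sR_i/C$. Comparing volumes, we find at most $C$ of them for each $s$. Hence there are at most $C\Lambda$ indices $j$ in all.

Now count the sets of $\nu=\lfloor(n+1)/2\rfloor$ inequalities that are active together. If a set contains Lipschitz cuts, charge it to one with smallest $R_i$. This accounts for at most $k(C\Lambda+m_k+2n+2)^{\nu-1}$ sets. At most $(m_k+2n+2)^\nu$ sets remain, and $m_k\le k$. Lemma 3.3 gives the assertion. □

## 4 A Matching Lower Bound

Let $n\ge3$. For large $r$, algorithm OA nearly maximizes over $D$ the least power with respect to the balls $B(x^i,\rho_{ik})$. We first design a run of this limiting rule. It descends through geometrically decreasing scales and leaves one isolated point, called a gap, at each scale.

We then transfer the run to the hemisphere and open the gaps slightly. The algorithm is forced to return to selected gaps, from the smallest scale to the largest, at positions that we prescribe.

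### 4.1 One Stage of the Construction

In this subsection, $\varepsilon>0$ is sufficiently small in terms of $n$, and all constants are independent of $\varepsilon$. Define $d_0,\dots,d_n$ by

$$d_2=\dots=d_n,\qquad d_1=(1+\varepsilon)d_2,\qquad d_0=(1+\varepsilon)d_1,\qquad\sum_i1/d_i=1.$$

Then $d_i=n+1+O(\varepsilon)$. By the Cauchy–Schwarz inequality, the matrix with diagonal entries $d_i-1$ and all other entries $-1$ is positive semidefinite of rank $n$. It is therefore the Gram matrix of vectors $a_0,\dots,a_n\in\mathbb R^n$, and $\sum_ia_i/d_i=0$.

Let $T$ be the simplex with these vertices, and let $\lambda_i(x)$ be the barycentric coordinates of $x$. Then

$$\langle x,a_i\rangle=d_i\lambda_i(x)-1,\qquad\|x\|^2=\sum_id_i\lambda_i(x)^2-1.\tag{5}$$

The simplex is nearly regular, so each $x\notin T$ has $\lambda_i(x)\le-c\operatorname{dist}(x,T)$ for some $i$. Put $\psi(x):=\|x\|^2-\|a_1\|^2$. By (5),

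$$\psi(x)\le\max_id_i\lambda_i(x)-d_1\qquad(x\in T).\tag{6}$$

For $q\in\{\varepsilon^2,2\varepsilon^2\}$, define $t\in(0,\varepsilon)$ and $\omega$ by

$$\omega=(1-t)^2d_0-d_1-t^2=2tq-q^2\|a_1\|^2.\tag{7}$$

The two expressions differ by $d_1(\varepsilon-2t)+O(\varepsilon^2)$. So a solution exists, with $t=\varepsilon/2+O(\varepsilon^2)$ and $0<\omega=O(\varepsilon^3)$. By the first equality in (7), the values of $t$ for the two choices of $q$ differ by $O(\varepsilon^3)$.

Put

$$b_i:=(1-t)a_0+ta_i,\qquad\beta_i(x):=\|x-b_i\|^2-t^2\|a_i\|^2+\omega.$$

We use the coordinates $y$ and $\xi$ given by $x=(1-t)a_0+ty=(1-t)a_0-q\xi$. With $G_i(y):=\sum_ld_l\lambda_l(y)^2-2d_i\lambda_i(y)$, substitution of (5) and (7) gives

$$\beta_i(x)=t^2(1+G_i(y))+\omega,\qquad\psi(x)=\beta_0(x)+2td_0\lambda_0(y),\tag{8}$$

$$\beta_i(x)=q^2\bigl(\psi(\xi)+(2t/q)\,d_i\lambda_i(\xi)\bigr).\tag{9}$$

For $M\ge1/(3\varepsilon)$ and $I\subset\{0,\dots,n\}$, define on $4T$

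$$\Phi:=\psi+M\min_id_i\lambda_i,\qquad\Phi_I:=\min\{\Phi,\ \psi,\ \beta_i\ (i\in I)\}.$$

Let $T':=(1-t)a_0-4qT$.

**Lemma 4.1**

(a) *The only maximizer of $\Phi$ is $0$, and that of $\Phi_\emptyset$ is $b_0=a_0$. Both maxima are positive. If $\Phi_\emptyset(x)\ge0$, then $x=a_1$ or $x=a_0+O(\varepsilon)$.*

(b) *If $0\in I\ne\{0,\dots,n\}$, the maximizers of $\Phi_I$ are the points $b_l$ with $l\notin I$ and $d_l=d^*:=\max_{i\notin I}d_i$. The maximum is positive.*

(c) *If $I=\{0,\dots,n\}$ and $\Phi_I(x)\ge0$, then $x=a_1$ or $x\in\operatorname{int}T'$.*

(d) *We have $T'\subset\operatorname{int}T$, and $\beta_0<\psi<\Phi$ on $T'$.*

*Proof.* (a) Since $\min_i\langle x,a_i\rangle\le-c\|x\|$, we have $\Phi(x)-\Phi(0)\le\|x\|^2-cM\|x\|<0$ for $0\ne x\in4T$. Moreover, $\Phi(0)=M-\|a_1\|^2>0$.

If $\bar x$ is the point of $T$ nearest to $x\in4T$, then $\Phi_\emptyset(x)\le\psi(\bar x)-cM\|x-\bar x\|$. By (6), $\psi(\bar x)\le\varepsilon d_1$, with equality exactly at $a_0$. Also by (6), $\psi(\bar x)\ge0$ implies $\bar x=a_1$ or $\lambda_0(\bar x)\ge1/(1+\varepsilon)$. Since $\psi(a_1)=0$, the remaining assertions follow.

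(b) By (8), $\Phi_I(b_l)=t^2(1+d_l)+\omega>0$ for $l\notin I$. Suppose that $\Phi_I(x)\ge H:=t^2(1+d^*)+\omega$. By (a), $y=O(1)$. Let $\bar y$ be the point of $T$ nearest to $y$, and put $s:=\|y-\bar y\|$. Then

$$d^*-O(s)\le\min_{i\in I}G_i(\bar y)\le\sum_{l\notin I}d_l\lambda_l(\bar y)^2\le\max_{l\notin I}d_l\lambda_l(\bar y).$$

Hence $y=a_l+O(s)$ for some $l\notin I$. By (8), $\beta_0(x)\le H+O(t^2s)$ and $\psi(x)\le H+O(ts)$.

Now $\psi(x)\ge H$ gives $\lambda_0(y)\ge-O(\varepsilon s)$. For $i\ge1$ we have $\lambda_i(x)=t\lambda_i(y)$, so $\Phi(x)\ge H$ gives $\lambda_i(y)\ge-O(\varepsilon s)$. If $s>0$, however, some $\lambda_i(y)$ is at most $-cs$. Therefore $s=0$, $y=a_l$ and $d_l=d^*$.

(c) Let $x\ne a_1$. Again $y=O(1)$, so $\beta_0(x)=O(t^2)$ and $\psi(x)=O(t)$. As in (b), the inequalities $\psi(x)\ge0$ and $\Phi(x)\ge0$ give $\lambda_i(y)\ge-O(\varepsilon)$ for all $i$. Thus $y\in\frac32T$, and $\mu:=\max_i\langle y,a_i\rangle$ satisfies $\|y\|^2\le\frac32\mu$. Consequently,

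$$0\le\min_i\beta_i(x)=t^2(\|y\|^2-2\mu)+\omega<-t^2\mu/2+2tq.$$

Hence $\langle\xi,a_i\rangle>-4$ for all $i$, that is, $\xi\in\operatorname{int}4T$.

(d) On $T'$ we have $y=O(\varepsilon)$, so all $\lambda_i(y)$ and $\lambda_i(x)$ are positive. Apply (8). □

### 4.2 A Self-Similar Sequence of Balls

We now fix a small $\varepsilon$. Constants may depend on it, except those in the symbols $O(\varepsilon^i)$.

Put $q_j:=2\varepsilon^2$ if $4$ divides $j$, and $q_j:=\varepsilon^2$ otherwise. Let $t_j$ be the corresponding value of $t$. Define homotheties by

$$S_0(\xi):=\xi,\qquad S_{j+1}(\xi):=S_j\bigl((1-t_j)a_0-q_j\xi\bigr).$$

The ratio of $S_j$ is $(-1)^j\ell_j$, where $\ell_j:=q_0\cdots q_{j-1}$. The construction is periodic in the sense that $S_{j+4}=S_4\circ S_j$. The sets

$$U_0:=\{x\in T:\lambda_0(x)\ge1/2\},\qquad U_j:=S_j(4T)\quad(j\ge1)$$

decrease to a point $x^*$.

*Stage* $j\ge0$ places the images under $S_j$ of $n+2$ balls defined with $q=q_j$. The first three are $\{\psi\le0\}$, $\{\beta_0\le0\}$ and $\{\beta_1\le0\}$. The other balls $\{\beta_i\le0\}$ follow in any order. We call the centers $c_j:=S_j(0)$ and $b_{ji}:=S_j(b_i)$ *model points*, and write $\rho(\zeta)$ for the radius at a model point $\zeta$. The *gaps* are the points $p_j:=S_j(a_1)$, $j\ge1$.

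At any time after the ball at $c_0=0$ has been placed, let $\phi$ denote the least power with respect to the balls placed so far.

**Lemma 4.2**

(a) *Suppose that the next ball belongs to stage $j$. Then $\phi^*:=\max_{U_0}\phi\ge c\ell_j^2$, and $\phi\le0$ on $U_0\setminus U_j$. Each $x\in U_j$ is within distance $C(\phi^*-\phi(x))/\ell_j$ of a center that may be placed next.*

(b) *The gap $p_j$ lies on the boundaries of the $n+1$ balls centered at $c_j$ and $b_{j-1,i}$, $i\ne1$. There is $\theta<1$ such that, apart from these incidences, $\rho(\zeta)\le\theta\|\zeta-x\|$ whenever $\zeta$ is a model point and $x$ is a later model point, a gap, or $x^*$.*

*Proof.* (a) In stage $0$, $\phi$ agrees with some $\Phi_I$ on $U_0$. In stage $j\ge1$, the function $\ell_j^{-2}\phi\circ S_j$ agrees on $4T$ with $\Phi$ or some $\Phi_I$, where $M=2t_{j-1}/q_{j-1}$. This follows by induction from (9) and Lemma 4.1(d). Only finitely many functions occur in this way. Lemma 4.1 gives the first two assertions and identifies the maximizers.

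Each of these functions equals $\|x\|^2$ plus an affine function on each cell of a finite subdivision into polytopes. If a cell contains a maximizer $\zeta$, the derivative at $\zeta$ along $v-\zeta$ is at most $-\|v-\zeta\|^2$ for every vertex $v$ of that cell. So the function decreases at least linearly near its maximizers. Compactness and rescaling give the last assertion.

(b) The incidences follow from $\psi(a_1)=0$ and (9), which also shows that $p_j$ is outside the ball at $b_{j-1,1}$. Balls placed after $c_j$ lie within distance $O(\varepsilon)\ell_j$ of $S_j(a_0)$, so they satisfy $\rho(\zeta)\le\frac12\|\zeta-p_j\|$.

By Lemma 4.1(d), on $U_j$ the power for $b_{j-1,0}$ is strictly smaller than the power for any earlier ball. Thus $p_j$ is outside all those earlier balls.

Every model point is outside all earlier balls, because the maxima in (a) are positive. Hence all powers are nonnegative at the limit $x^*$. Each of them strictly exceeds a later one, so all are positive.

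For a fixed $\zeta$, the later model points, the gaps of later stages and $x^*$ form a compact set with $x^*$ as its only accumulation point. This gives a constant $\theta<1$ for $\zeta$. By periodicity, only finitely many $\zeta$ need be considered. □

Fix positive integers $K$ and $A$, and put $N:=4KA$. We carry out stages $0,\dots,N$ and finish with the ball at $c_{N+1}$, whose radius $\rho(c_{N+1})$ we double. By Lemma 4.1(a), the final $\phi$ is negative on $U_{N+1}$.

Divide $p_1,\dots,p_N$ into $A$ consecutive blocks of $4K$ gaps. The last gap of a block is its *anchor*. The $K$ gaps $p_j$ of the block with $j\equiv2\pmod4$ are its *spokes*. For a spoke $p$ with anchor $p'$, put $\rho(p):=\|p-p'\|$. Let $X$ consist of the spokes and the model points that have been placed.

**Lemma 4.3** *The following hold with $C$ independent of $K$ and $A$.*

(a) *The function $\rho$ is $(1-C^{-K})$-Lipschitz on $X$, and distinct points of $X$ are at least $C^{-N}$ apart.*

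(b) *If $p$ is a spoke and $x$ is an earlier gap or the anchor of a later block, then $\|x-p\|\ge\rho(p)+C^{-N}$.*

(c) *There are closed balls $W_j\subset\operatorname{int}U_0$ centered at $p_j$, $1\le j\le N$, such that the final $\phi$ is at most $-C^{-N}$ on $U_0\setminus\bigcup_j\operatorname{int}W_j$. On $W_j$, the power for each model ball other than the $n+1$ balls through $p_j$ is at least $C^{-N}$. If $p_j$ is a spoke, the radius of $W_j$ is at most $\rho(p_j)/2$.*

*Proof.* We have $x^*=S_j(\gamma_ja_0)$, where $\gamma_j=1-t_j-q_j\gamma_{j+1}$ has period $4$. Hence $\gamma_j=1+O(\varepsilon)$ and $\gamma_0-\gamma_2=-\varepsilon^2+O(\varepsilon^3)\ne0$. For even $j$,

$$p_j-x^*=\ell_j(a_1-\gamma_ja_0).$$

A spoke $p$ and its anchor $p'$ therefore satisfy

$$C^{-K}\rho(p)\le\|p'-x^*\|\le O(\varepsilon^4)\rho(p).$$

We check the Lipschitz condition for each kind of pair.

*Two model points.* If $\zeta'$ is later than $\zeta$, then $\rho(\zeta')\le2\rho(\zeta)$. So $|\rho(\zeta)-\rho(\zeta')|\le\rho(\zeta)\le\theta\|\zeta-\zeta'\|$.

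*Two spokes of one block.* All spokes lie on the line $x^*+\mathbb R(a_1-\gamma_2a_0)$. Since $\gamma_0\ne\gamma_2$, the anchor $p'$ is at distance at least $c\|p'-x^*\|$ from this line. Between the two spokes, the slope of $\|\cdot-p'\|$ along the line is thus at most $(1-C^{-K})^{1/2}$ in absolute value.

*A spoke $p$ and a point $x$ that is a model point or a spoke of a later block.* Put $e:=(p-p')/\|p-p'\|$. Both $e$ and the direction of $p'-x^*$ equal $(a_1-a_0)/\|a_1-a_0\|+O(\varepsilon)$. Expanding $\rho(p)=\langle p-p',e\rangle$, we obtain, for every $x\in\mathbb R^n$,

$$\rho(p)\le\|p-x\|+\langle x-x^*,e\rangle-\tfrac12\|p'-x^*\|.\tag{10}$$

A model point $x$, with its undoubled radius, satisfies $x-x^*=\pm\rho(x)(a_i/\|a_i\|+O(\varepsilon))$ for some $i$. Moreover,

$$\frac{|\langle a_i,a_1-a_0\rangle|}{\|a_i\|\,\|a_1-a_0\|}\le\sqrt{\frac{n+1}{2n}}+O(\varepsilon)<0.9.$$

Hence $\langle x-x^*,e\rangle\le\rho(x)$. A gap $x$ of a later block satisfies $\|x-x^*\|\le\frac14\|p'-x^*\|$. In both cases (10) gives $\rho(p)-\rho(x)\le\|p-x\|-C^{-K}\rho(p)$, and therefore

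$$(1+C^{-K})(\rho(p)-\rho(x))\le\|p-x\|.$$

For the opposite difference, note that $\rho(x)\le\rho(p)$ if $x$ is a later spoke or $c_{N+1}$. For the other model points, Lemma 4.2(b) gives

$$\rho(x)\le\|x-p\|,\qquad\rho(x)\le\theta\|x-x^*\|\le\theta\|x-p\|+2\rho(p).$$

Averaging yields $\rho(x)-\rho(p)\le\frac{1+\theta}2\|x-p\|$. This proves the Lipschitz condition. The separation in (a) follows from Lemma 4.2(b) and the formula for $p_j$, since all radii are at least $c\ell_{N+1}$.

For later anchors, (b) follows from (10). For an earlier gap $p_i$, it holds because $B(p,\rho(p))$ lies within distance $O(\varepsilon)\ell_i$ of $S_i(a_0)$.

For (c), Lemma 4.2(b) and its proof show that every model ball not passing through $p_j$ is at distance at least $c\ell_j$ from it. Give $W_j$ the radius $c'\ell_j$ with a sufficiently small constant $c'$. By Lemma 4.1(c), compactness and periodicity, $\phi\le-c\ell_j^2$ on $U_j\setminus(\operatorname{int}U_{j+1}\cup\operatorname{int}W_j)$ for $0\le j\le N$, where $W_0:=\emptyset$. Likewise $\phi\le-c\ell_{N+1}^2$ on $U_{N+1}$. □

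### 4.3 Realization by Algorithm OA

Put $a':=2a_1-a_0$. Let $D$ be the simplex with vertices $a_0,a',a_2,\dots,a_n$, described by its $n+1$ facet inequalities. Then $D\cap\{\lambda_0\ge0\}=T$, so $0\in\operatorname{int}D$. Since $\|a'\|^2=4\|a_1\|^2+\|a_0\|^2+4$, the vertex $a'$ is the unique point of $D$ of largest norm, and $\|a'\|>2\|a_1\|$.

**Theorem 4.1** *For each $n\ge3$ there are positive constants $c,C,\eta_0,k_0$ with the following property. Let $k\ge k_0$, $0\le\eta\le\eta_0$, $r\ge C^k$ and $\tau=0$, and fix a tie-breaking rule. Then there is a $(1-\eta)$-Lipschitz function $f:\mathbb R^n\to\mathbb R$ such that one of the first $k$ polytopes generated by algorithm* OA *on $D$ has at least*

$$c\,k\,\min\{k,\log(1/\eta)\}^{\nu-1}$$

*vertices of norm greater than $r$.*

*Proof.* Take an odd $K\ge2\nu+1$ and $A\ge1$, to be chosen at the end, and let $N=4KA$. Put $\delta:=\Gamma^{-N}$ and assume $r\ge1/\delta$. Here $\Gamma$ depends only on $n$ and is large compared with the constants in parts (i)–(vi), which do not depend on it.

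We supply the values of $f$ as the algorithm asks for them, and check their consistency in part (vi). Until the last paragraph, $k$ denotes the current iteration.

**(i) The first iterations.** Answer $f(0):=\|a_1\|$, and answer $0$ at every infeasible trial point.

Suppose that $k\le n+1$ and that $x^1,\dots,x^{k-1}$ were infeasible. All $\rho_{ik}$ vanish. There are at most $n$ feasibility cuts, so some ray from the origin satisfies all of them. On the quarter circle of the hemisphere above this ray, choose a point at angular distance at least $c$ from all $z^i$ and all outer normals of the box. A multiple of this point shows that $\|v^k\|\ge(1+c)r$.

Hence $z^k_{n+1}\le r/(1+c)$ and $\|x^k\|\ge cr$, so $x^k$ is infeasible. It lies on $[0,\pi(v^k)]$ and satisfies the old feasibility cuts, so it reveals a new facet of $D$. Its Lipschitz cut holds strictly on $D\times[0,r]$.

It follows that $P_{n+2}=D\times[0,r]$ and $w:=x^{n+2}=a'+O(r^{-2})\in D$. Answer $f(w):=0$. All later trial points are feasible, and all later answers will be nonnegative and bounded. From now on, $\alpha_k=0$ and $\rho_{ik}=f(x^i)$.

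**(ii) Reduction to powers.** For $x\in D$, let $\tilde\phi(x):=\|u\|^2-r^2$, where $u$ is the highest point of $P_k$ above $x$. If $x^i\in D$, then $z^i$ has height $r+O(1/r)$, and so does the hyperplane of its cut above $D$. By (4),

$$\tilde\phi(x)=\min_{i<k,\ x^i\in D}\bigl(\|x-x^i\|^2-f(x^i)^2\bigr)+O(r^{-2}).\tag{11}$$

The point $\pi(v^k)$ maximizes $\tilde\phi$ on $D$, and $x^k=\pi(v^k)+O(r^{-2})$. Call an iteration *main* if $\pi(v^k)\in U_0$, and a *side* iteration otherwise.

At a side iteration, $\psi(\pi(v^k))\ge-O(r^{-2})$. By (6), $\psi\le-d_1/8$ on $T\cap\{1/8\le\lambda_0\le1/2\}$. Thus

$$\lambda_0(x^k)\le1/4,\qquad\|x^k\|\ge\|a_1\|-O(r^{-2}).\tag{12}$$

Answer $f(x^k):=\varepsilon\|x^k-w\|$, and count $w$ as a side point too. Side points are at distance at least $1/2$ from $U_0$ and have values $O(\varepsilon)$, while $\psi\le\varepsilon d_1$ on $U_0$. So their cuts hold strictly on the part of the polytope above $U_0$ and never change that part.

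As long as $\max\tilde\phi\ge\delta$, formula (11) shows that side points $x^i,x^j$ with $i<j$ satisfy

$$\|x^j-x^i\|^2\ge\varepsilon^2\|x^i-w\|^2+\delta/2.$$

The ball $B(w,\sqrt\delta)$ and each dyadic annulus about $w$ therefore contain $O(1)$ side points. Hence only $O(\log(1/\delta))$ side iterations occur during this time. The condition $\max\tilde\phi\ge\delta$ will hold until the last main iteration below.

**(iii) Following the model.** Choose an orthonormal basis $e_1,\dots,e_n$ such that the spokes are $p_j=x^*+s_je_1$. For spokes put

$$\hat p_j:=x^*+s_je_1+\delta(s_j^2e_2+\dots+s_j^ne_n),\qquad\delta_j:=(1+j/N)\delta.$$

For the other gaps put $\hat p_j:=p_j$ and $\delta_j:=\delta/2$. For $1\le j\le N$, let $u_j$ be the positive multiple of $(\hat p_j,r)$ with $\|u_j\|^2=r^2+\delta_j$. Then $\pi(u_j)=p_j+O(\delta)$, and $u_j$ has height $r+O(1/r)$.

We match the first $(n+2)(N+1)$ main iterations with the model points after $c_0$. We maintain a bound $|\tilde\phi-\phi|\le\Delta$ on $U_0$, where $\Delta$ starts at $\delta$ and is multiplied by a constant at each main iteration. Thus $\Delta\le C^N\delta$ throughout, which is much smaller than $\ell_{N+1}^2$.

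Suppose that the next model ball belongs to stage $j$. At the next main iteration, $\phi(\pi(v^k))\ge\phi^*-2\Delta>0$. By Lemma 4.2(a), $x^k=\zeta+O(\Delta/\ell_j)$ for a center $\zeta$ that may be placed next. Place that ball. If its boundary passes through one of $p_1,\dots,p_N$, then this gap $p_i$ is unique, and we answer

$$f(x^k):=(\|u_i-z^k\|^2-\delta_i)^{1/2}.$$

By (4), the new cut passes exactly through $u_i$. Otherwise we answer $f(x^k):=\rho(\zeta)$. Since $c\ell_j\le\rho(\zeta)\le C\ell_j$, in both cases $f(x^k)=\rho(\zeta)+O(\Delta/\ell_j)$.

The new terms in the minima defining $\tilde\phi$ and $\phi$ differ by $O(\Delta)$ on a ball $B(\zeta,C\ell_j)$ containing $U_j$. For large $C$, both terms exceed $\ell_j^2$ outside that ball. There they change nothing on $U_0$, because $\phi\le0$ and $\tilde\phi\le\Delta$. This completes the induction.

**(iv) The remaining peaks.** At the end of (iii), Lemma 4.3(c) shows that $\tilde\phi<0$ on $U_0\setminus\bigcup_j\operatorname{int}W_j$. It also shows that $u_j\in P_k$. At a point of $P_k$ above $W_j$ with norm at least $r$, we have $\|u\|^2-r^2\le\Delta$. Hence only the $n+1$ cuts made to pass through $u_j$ can be active at such a point.

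A point of largest norm above $W_j$ lies above $\operatorname{int}W_j$. It is a local maximizer of the norm on $P_k$, hence a vertex. It is therefore the unique common point of the hyperplanes of those $n+1$ cuts, namely $u_j$.

For each anchor $p_J$, lower $u_J$ slightly to obtain a point $y_J\in\operatorname{int}P_k$ with $\|y_J\|>r$.

**(v) The cyclic polytopes.** We claim that the next $KA$ main iterations select the points $u_j$ belonging to the spokes, in decreasing order of $j$. When $v^k=u_j$, the normal $z^k$ is a positive multiple of $(\hat p_j,r)$. Let $p_J$ be the anchor of $p_j$. We answer with the value that makes the cut

$$\langle(\hat p_j,r),\,u-y_J\rangle\le\mu s_j^{n+1},\tag{13}$$

where $\mu>0$ is a small number fixed after (iv). For $\mu=0$, this value would be

$$(\|y_J-z^k\|^2-\|y_J\|^2+r^2)^{1/2}=\rho(p_j)+O(C^N\delta).$$

So for small $\mu$ the value exists and satisfies the same estimate.

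By Lemma 4.3(c), this cut makes $\tilde\phi$ negative on $W_j$. By Lemma 4.3(b), it holds strictly at all $u_i$ with $i<j$ and at the points $y_{J'}$ of all other blocks. The numbers $\delta_j$ increase along the spokes and exceed those of the other gaps. The claim follows from (iv) by induction.

Consider one block after these iterations. Write $u=y_J+\mu\xi$, and let

$$Q_\xi(s):=\bigl\langle\bigl(x^*+se_1+\delta(s^2e_2+\dots+s^ne_n),\,r\bigr),\ \xi\bigr\rangle.$$

The map $\xi\mapsto Q_\xi$ is a linear bijection from $\mathbb R^{n+1}$ onto the polynomials of degree at most $n$. Let $\sigma_0<\dots<\sigma_{K-1}$ be the numbers $s_j$ of the block. Its cuts (13) say that $s^{n+1}-Q_\xi(s)\ge0$ at each $\sigma_i$.

For a set $I\subset\{1,\dots,(K-1)/2\}$ with $\nu$ elements, take the polynomial

$$\prod_{i\in I}(s-\sigma_{2i-1})(s-\sigma_{2i}),$$

multiplied by $s-\sigma_0$ if $n$ is even. It is monic of degree $n+1$, nonnegative at all $\sigma_i$, and zero at $n+1$ of them. It thus determines a point that satisfies all cuts of the block, with $n+1$ linearly independent ones active.

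For small $\mu$, this point is so close to $y_J$ that all other constraints hold strictly and its norm exceeds $r$. Different sets $I$ and different blocks give different points. The polytope therefore has at least

$$A\binom{(K-1)/2}{\nu}\tag{14}$$

vertices of norm greater than $r$.

**(vi) Consistency of the answers.** The origin and the main trial points correspond bijectively to $X$. Their positions and values differ from those of the model by at most $C^N\delta$. By Lemma 4.3(a), and since $K\le N$, the answers at these points are $(1-C^{-K})$-Lipschitz with a larger $C$.

The answers at side points are $\varepsilon$-Lipschitz among themselves. A side point and a main point have values $O(\varepsilon)$ and are at least $1/2$ apart. For a side point $x$, (12) and $\|w\|\ge2\|a_1\|$ give

$$0\le f(0)-f(x)\le(1-2\varepsilon)\|a_1\|+\varepsilon\|x\|\le(1-\varepsilon/2)\|x\|.$$

The infeasible trial points all have the value $0$ and are at distance at least $cr$ from $D$.

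Thus all answers together are $L'$-Lipschitz with $L'=1-C^{-K}$. The extension $f(x):=\min_i\{f(x^i)+L'\|x-x^i\|\}$ of McShane (1934) has the same constant and reproduces the run.

It remains to choose $K$ and $A$. There is $C_1=C_1(n)>1$ such that the final polytope has index at most $C_1KA$, the function $f$ is $(1-C_1^{-K})$-Lipschitz, and $r\ge C_1^{KA}$ suffices. Given $k$ and $\eta$ as in the theorem, let $K$ be the largest odd integer not exceeding

$$\min\{k/C_1,\ \log(1/\eta)/\log C_1\},$$

and put $A:=\lfloor k/(C_1K)\rfloor$. For suitable $k_0$ and $\eta_0$ we have $K\ge2\nu+1$, and (14) is at least $ckK^{\nu-1}$. □

**Corollary 4.1** *Let $n,D,k,\eta,r$ and $\tau$ be as in Theorem 4.1. Over all $(1-\eta)$-Lipschitz functions, the largest number of vertices of any of the first $k$ polytopes is*

$$\Theta\bigl(k\min\{k,\log(1/\eta)\}^{\lceil n/2\rceil-1}\bigr),$$

*with constants depending only on $n$. For $\eta=0$ it is $\Theta(k^{\lceil n/2\rceil})$.*

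*Proof.* Here $m_k\le n+1$, and $\kappa$ depends only on $n$. Apply Theorems 3.1 and 4.1. □

## 5 Conclusions

We have determined how far the estimate of the vertex sets of algorithm OA can be improved for affine constraints. Under the original assumptions, the order $k^{\lceil n/2\rceil}$ cannot be lowered for any $n\ge3$, even on a simplex. Multiplying the Lipschitz constant by any fixed factor greater than one makes the growth linear, and formula (1) gives the exact transition between the two cases.

The examples depend on $k$ and use a radius $r$ that is exponential in $k$. After rescaling, this amounts to $r=1$ and a small simplex. We have not shown that the same growth occurs with both $D$ and $r$ fixed, nor that the dependence on $m_k$ in Theorem 3.1 is sharp. The lower bound concerns the vertex set itself and does not exclude finding a farthest vertex without listing that set.
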